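# The Best Fano Inequality with $k$ Parameters

Claude

*Autonomous unpublished manuscript*

**Abstract—** Han and Verdú extended the Fano inequality to arbitrary marginals by letting the bound depend on $\Pr[X=Y]$ and on one parameter of the marginals. We determine how far this can be carried with $k$ continuous parameters on an $M$-letter alphabet. The benchmark is the least mutual information compatible with the marginals and with $\Pr[X=Y]$. For all $k$ and $M$, the smallest possible worst-case gap to it is $(\log M)/(1+k\sqrt2)^2$, to within 4 nats, and an explicit inequality attains this value. If the parameters must be Rényi entropies of $X$ of positive order, the best gap is of order $(\log M)/k$, up to an additive constant. For sums $\sum_x g(P_X(x))$ with $g$ continuous, the order is $(\log M)/k^{3/2}$. If one nat is added to both the bound and the benchmark, their best worst-case ratio is of order $(\log M)^{1/(k+1)}$. The same limits hold in Bayesian hypothesis testing.

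**Index Terms—** Fano inequality, mutual information, Rényi entropy, hypothesis testing, Borsuk–Ulam theorem, $n$-widths.

## I. Fano Inequalities and Their Parameters

Converse proofs often need to turn a probability of agreement into a lower bound on mutual information. Let $X$ and $Y$ take values in $\Omega=\{1,\dots,M\}$, $M\ge2$, with distributions $P$ and $Q$. Logarithms are natural, and
$$p=\Pr[X=Y],\qquad q=\sum_xP(x)Q(x),\qquad L=\log M .$$
We write $h$ for binary entropy, $d$ for binary divergence, and $R_\infty(X)=-\log\max P$.

*Theorem 1 (Fano [1]; Han and Verdú [2]):*
$$I(X;Y)\ge H(X)-(1-p)L-h(p),\tag{1}$$
$$I(X;Y)\ge pR_\infty(X)-h(p),\tag{2}$$
$$I(X;Y)\ge d(p\|q).\tag{3}$$

Each of these bounds sees the marginals through a single number. Han and Verdú pointed out that some such quantity is indispensable, and asked that it be simple. At the other extreme lie the exact bounds
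$$K(P,Q,p)=\min\{I(X;Y):P_X=P,\ P_Y=Q,\ \Pr[X=Y]=p\},$$
$$K(P,p)=\min_QK(P,Q,p),$$
which use the marginals in full. We measure what is lost in between.

A *two-sided $k$-parameter bound* is an inequality
$$I(X;Y)\ge B\bigl(p,T(P,Q)\bigr)$$
valid for all $X,Y$ on $\Omega$, where $T$ is a continuous map into $\mathbb R^k$ and $B$ is any real function. Both may depend on $M$. Continuity prevents $T$ from packing a whole distribution into the digits of one number. The *gap* and the *loss factor* of the bound are
$$\sup\,(K-B)\qquad\text{and}\qquad\sup\frac{1+K}{1+B^+},$$
taken over all feasible $(P,Q,p)$, with $K=K(P,Q,p)$. A *one-sided* bound is defined in the same way, except that $T$ depends only on $P$ and the benchmark is $K=K(P,p)$.

The gaps of the known bounds are large. For $M\ge3$, let $P=Q$ put mass $1/L$ on one letter and be uniform on the others. At $p=1$ we have $K=H(X)\ge L-2$, while (2) and (3) give at most $2\log L$. If $P$ is uniform on $\lceil\sqrt M\rceil$ letters and $p=1/2$, then (1) gives nothing, although $K\ge L/4-\log2$ by (2).

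Sections II and III show that the best one-parameter bound has gap $(3-2\sqrt2)L\approx0.172L$, up to a constant, and find the optimum for every $k$. Section IV restricts the parameters to entropies. The results are as follows.

| Parameters | Least gap | Number needed for a bounded gap |
|---|---|---|
| Rényi entropies of $X$, orders in $(0,\infty]$ | $\Theta(L/k)$ | $\Theta(L)$ |
| Sums $\sum_xg(P(x))$, $g$ continuous | $\Theta(L/k^{3/2})$ | $\Theta(L^{2/3})$ |
| Arbitrary continuous | $L/(1+k\sqrt2)^2$ | $\Theta(L^{1/2})$ |

The gaps are given up to absolute additive constants. The last column refers to a fixed, sufficiently large target gap as $M\to\infty$. Section V treats hypothesis testing.

These are worst-case statements, of interest for large alphabets. The new bounds do not dominate (1)–(3) pointwise. Bounds that use further features of the joint distribution, such as the maximal error probability in [2, Theorem 6], are outside our scope.

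For $p\ge\max P$, $K(P,p)$ is Erokhin's function [3]. It underlies the tight Fano inequalities for a known marginal of Ho and Verdú [4] and Sakai [5]. Kostina, Polyanskiy and Verdú [6] approximate it through the distribution of $-\log P(X)$. Other extensions change the information measure or the event being tested [7], [8]. We know of no earlier work that optimizes over the choice of parameters. Our use of the Borsuk–Ulam theorem and of perfect splines is borrowed from the theory of $n$-widths [9], [10].

## II. New Mutual-Information Lower Bounds

We begin by replacing $K$ with a simpler convex function. Let
$$\mu(x)=\min\{P(x),Q(x)\},\qquad \imath(x)=-\log\max\{P(x),Q(x)\}.$$
Omitting letters with $\mu(x)=0$, define
$$G_{P,Q}(t)=\sum_x\mu(x)\,(t-\imath(x))^+,\qquad \Phi_{P,Q}(p)=\max_{0\le t\le L}\{pt-G_{P,Q}(t)\}.\tag{4}$$
When $Q=P$ we write $G_P$ and $\Phi_P$. Both functions are jointly continuous in all their arguments. On $[0,1]$, $\Phi$ is convex and nondecreasing, with $\Phi(0)=0$. Keeping only the most likely letter in $G_P$ shows that
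$$\Phi_P(p)\le pR_\infty(X)\le 1/e\qquad\text{if }p\le\max P.\tag{5}$$

The function $\Phi_P$ is essentially the expected cutoff of information of [6], where a one-sided version of the next upper bound appears. The lower bound uses the computation behind [2, Theorem 6].

*Theorem 2:* For all feasible arguments,
$$\Phi_{P,Q}(p)-h(p)\le K(P,Q,p)\le\Phi_{P,Q}(p)+\tfrac32,$$
$$\Phi_P(p)-h(p)\le K(P,p)\le\Phi_P(p)+\tfrac32 .$$

*Proof:* Let $w(x)=\Pr[X=Y=x]\le\mu(x)$. By the log-sum inequality, the off-diagonal terms of $I(X;Y)$ total at least $(1-p)\log(1-p)$. Since $PQ=\mu e^{-\imath}$ and $\sum\mu\le1$, the diagonal terms total
$$\sum w\imath+\sum w\log\frac w\mu\ \ge\ \sum w\imath+p\log p .$$
Moreover $\sum w\imath\ge pt-\sum w(t-\imath)^+\ge pt-G_{P,Q}(t)$. This proves the first lower bound. The second follows in the same way from the factorization $PQ=Qe^{\log P}$ and the inequality $w\le P$.

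For the first upper bound, suppose that $p\ge q$. Given $0\le s\le\sum\mu$, construct $w_s\le\mu$ of total mass $s$ by filling the letters in order of increasing $\imath$. Consider the coupling
$$\pi_s(x,y)=w_s(x)1\{x=y\}+\frac{(P(x)-w_s(x))(Q(y)-w_s(y))}{1-s},$$
whose second term is omitted if $s=1$. Its probability of agreement is continuous in $s$ and is at least $s$. It runs from $q$ to the largest feasible value, $\sum\mu$. Hence it equals $p$ for some $s\le p$.

Apply $(a+b)\log\frac{a+b}c\le a\log\frac{2a}c+b\log\frac{2b}c$ to the two terms of $\pi_s$. This gives
$$I(X;Y)\le\log2+\sum w_s\imath+(1-s)\log\frac1{1-s}.$$
The last term is at most $1/e$. Since $\mu(\imath-L)^+\le e^{-\imath}(\imath-L)^+\le1/(eM)$, replacing $\imath$ by $\min\{\imath,L\}$ changes the middle term by at most $1/e$. Finally,
$$\sum w_s\min\{\imath,L\}=st-G_{P,Q}(t)\le\Phi_{P,Q}(p),$$
where $t$ is the value of $\min\{\imath,L\}$ at the last letter filled. The bound follows because $\log2+2/e<3/2$.

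For $p<q$ we show that $K(P,Q,p)\le\log3$. By mixing with $P\times Q$, it suffices to treat the least feasible $p$. There are two cases.

- If $P(x)+Q(x)>1$ for some $x$, split $\Omega$ into the blocks $\{x\}$ and $\Omega\setminus\{x\}$. Couple the block labels so that $X$ and $Y$ are never both in the second block. This attains the least possible agreement, $P(x)+Q(x)-1$.
- Otherwise, repeatedly merge the two blocks of smallest $(P+Q)$-mass, starting from single letters, until at most three remain. Each has mass at most 1. By Hall's theorem, the block labels can be coupled so that they never agree.

In either case, draw $X$ and $Y$ independently within their blocks. Then $I(X;Y)\le\log3$.

For the last bound, take $Q=P$ if $p\ge\max P$. Any smaller $p$ can be attained with a two-valued $Y$, by mixing a guess that is always wrong with the constant guess of the most likely letter. $\square$

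The optimal parameters are values of a Moreau envelope of $\Phi$:
$$S_u=\min_{0\le r\le1}\Bigl\{\Phi(r)+\frac L2(u-r)^2\Bigr\}.$$
Here and in the next two theorems, $\Phi$ and $G$ carry the subscript $P,Q$ in the two-sided case and $P$ in the one-sided case. Each $S_u$ is continuous in the marginals.

*Theorem 3:* Let $k\ge0$, $\eta=1/(1+k\sqrt2)$, and $u_j=\eta\bigl(2+(2j-1)\sqrt2\bigr)$ for $1\le j\le k$. Then
$$I(X;Y)\ge\max\Bigl\{0,\ \max_{1\le j\le k}\Bigl[S_{u_j}-\frac L2(u_j-p)^2\Bigr]-h(p)\Bigr\},\tag{6}$$
and this bound has gap at most $\eta^2L+2.2$.

*Proof:* Taking $r=p$ in the definition of $S_u$ and applying Theorem 2 gives (6).

Let $t=Ls$, with $s\in[0,1]$, attain the maximum in (4). Then $\Phi(r)\ge\Phi(p)+Ls(r-p)$ for every $r$. Substituting this in $S_u$ and minimizing over all real $r$, we obtain
$$S_u-\frac L2(u-p)^2\ge\Phi(p)-\frac L2(u-p-s)^2 .$$
The intervals $[u_j-\sqrt2\eta,\,u_j+\sqrt2\eta]$ cover $[2\eta,2]$. So if $p+s>2\eta$, one of the brackets in (6) is at least $\Phi(p)-\eta^2L$. If $p+s\le2\eta$, then $\Phi(p)\le Lps\le\eta^2L$. In both cases Theorem 2 bounds the gap by $\eta^2L+\log2+3/2$. $\square$

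For $k=1$, (6) gives
$$I(X;Y)\ge S_{\sqrt2}-\frac{\log M}2\bigl(\sqrt2-p\bigr)^2-h(p).$$
The parameter in (2) sets the slope of a line. Here it sets the height of a fixed parabola.

A different choice of parameters controls the loss factor.

*Theorem 4:* Let $M\ge3$, $k\ge0$ and $\rho=L^{1/(k+1)}$. Then
$$I(X;Y)\ge\max\Bigl\{0,\ \max_{1\le j\le k}\bigl[p\rho^j-G(\rho^j)\bigr]-h(p)\Bigr\},$$
and this bound has loss factor at most $4\rho$.

*Proof:* Validity follows from Theorem 2. Call the right side $B$, and let $t$ attain the maximum in (4). If $t\le\rho$, then $\Phi(p)\le\rho$. Otherwise $\rho^j\le t\le\rho^{j+1}$ for some $1\le j\le k$. The function $t\mapsto pt-G(t)$ is concave and vanishes at 0, so $p\rho^j-G(\rho^j)\ge\Phi(p)/\rho$. In both cases $\Phi(p)\le\rho(1+B)$. Hence $1+K\le\frac52+\rho(1+B)\le4\rho(1+B)$. $\square$

## III. Optimality of the New Bounds

To defeat a bound, we look for two very different distributions that its parameters cannot tell apart. We say that $T$ *confuses* $P$ and $P'$ if $T(P)=T(P')$ in the one-sided case, or if $T(P,P)=T(P',P')$ in the two-sided case.

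*Lemma 1:* Suppose that $T$ confuses $P$ and $P'$, and that $\Phi_P(p)>1/e$. Then there is $p'\ge\max\{\max P,\max P'\}$ such that, at agreement $p'$ and marginal $P$ (or marginals $P,P$),
$$K\ge\Phi_P(p)-\log2,\qquad B\le\Phi_{P'}(p)+1.9 .$$
Consequently, whenever $T$ confuses $P$ and $P'$, the gap is at least $\|\Phi_P-\Phi_{P'}\|_\infty-2.6$.

*Proof:* By (5), $p>\max P$. Take $p'=\max\{p,\max P'\}$. This value is feasible for both $(P,P)$ and $(P',P')$. The first inequality follows from Theorem 2 and the monotonicity of $\Phi_P$. The value of $B$ is the same at $P$ and at $P'$. By Theorem 2 and (5), it is at most
$$\Phi_{P'}(p')+\tfrac32\le\Phi_{P'}(p)+\tfrac1e+\tfrac32 .$$
The last claim follows by subtraction, interchanging $P$ and $P'$ if necessary. It is trivial if $\|\Phi_P-\Phi_{P'}\|_\infty\le1/e$. $\square$

The next lemma supplies distributions with nearly any prescribed $\Phi$.

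*Lemma 2:* To each nondecreasing $\sigma:[0,1]\to[0,1]$ one can assign a distribution $P_\sigma$ on $\Omega$, continuously with respect to the $L_1$ norm, so that
$$-\frac1e\le\Phi_{P_\sigma}(p)-L\int_0^p\sigma\le1,\qquad0\le p\le1 .$$

*Proof:* Let $N(v)=\int_0^vM^{\sigma(r)}dr$, so that $N(1)\le M$. For $x=0,\dots,M$, let $v_x$ be the largest $v\in[0,1]$ with $N(v)\le x$. Define $P=P_\sigma$ by $P(x)=v_x-v_{x-1}$. The $v_x$ depend continuously on $\sigma$ because $N'\ge1$.

Let $V$ be uniform on $[0,1]$, and set $X=x$ when $v_{x-1}<V<v_x$. Write $\imath=-\log P(X)$. Then
$$E\,e^{L\sigma(V)-\imath}=\sum_xP(x)\bigl(N(v_x)-N(v_{x-1})\bigr)\le1 .$$
Since $y^+\le e^{y-1}$, it follows that $E(L\sigma(V)-\imath)^+\le1/e$.

Now put $P(0)=1$. If $x\ge2$ and $P(x)>0$, then $M^\sigma$ has average $1/P(x-1)$ on the preceding interval. By monotonicity, $M^\sigma\ge1/P(x-1)$ on $(v_{x-1},v_x)$, and this also holds for $x=1$. In particular $P(x)\le P(x-1)$. Summing over the letters with $P(x)>0$,
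$$E(\imath-L\sigma(V))^+\le\sum_xP(x)\log\frac{P(x-1)}{P(x)}\le\sum_x\bigl(P(x-1)-P(x)\bigr)\le1 .$$
It remains to compare (4), in which $G_P(t)=E(t-\imath)^+$, with the identity
$$L\int_0^p\sigma=\max_{0\le t\le L}\bigl\{pt-E(t-L\sigma(V))^+\bigr\}.\qquad\square$$

We can now prove the main result.

*Theorem 5:* For all $M\ge2$ and $k\ge0$, every $k$-parameter bound, one-sided or two-sided, has gap at least
$$\frac{\log M}{(1+k\sqrt2)^2}-4 .$$

*Proof:* The set
$$\Sigma=\Bigl\{z\in\mathbb R^{k+2}:\ \sum z_i=0,\ \sum|z_i|=2\Bigr\}$$
is a $k$-dimensional sphere. To $z\in\Sigma$ associate a staircase that starts at the origin. Its $i$th step has length $|z_i|$, and goes up if $z_i>0$ and to the right otherwise. The staircase ends at $(1,1)$. Its height above $v$ is
$$\sigma_z(v)=\sum_iz_i^+\,1\Bigl\{v>\sum_{j<i}z_j^-\Bigr\},$$
which is continuous in $z$ in the $L_1$ norm. By the Borsuk–Ulam theorem, $T$ confuses $P_{\sigma_z}$ and $P_{\sigma_{-z}}$ for some $z$. We show that every $z$ satisfies
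$$a:=\max_p\Bigl|\int_0^p(\sigma_z-\sigma_{-z})\Bigr|\ge\frac1{(1+k\sqrt2)^2}.\tag{7}$$
The theorem then follows from Lemmas 1 and 2, since $2.6+1+1/e<4$.

Parametrize the staircase by arc length $u\in[0,2]$, and write its points as
$$\Bigl(\frac{u-\omega(u)}2,\ \frac{u+\omega(u)}2\Bigr).$$
The function $\omega$ is piecewise linear with slopes $\pm1$. It has at most $k+1$ corners and vanishes at 0 and 2. Replacing $z$ by $-z$ replaces $\omega$ by $-\omega$. At any zero $\xi$ of $\omega$, integration by parts gives
$$\int_0^{\xi/2}(\sigma_z-\sigma_{-z})=\frac14\int_0^\xi\bigl[(u+\omega)(1-\omega')-(u-\omega)(1+\omega')\bigr]du=\int_0^\xi\omega .$$

The zeros of $\omega$ divide $[0,2]$ into intervals of lengths $2\ell_1,\dots,2\ell_n$, on each of which $\omega$ keeps one sign. By the last identity, the integral of $|\omega|$ is at most $a$ over the first interval and at most $2a$ over each of the others.

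Suppose that $|\omega|$ has $m_i$ peaks in the $i$th interval. Then it consists of $2m_i$ linear pieces there, and
$$\sum_i(2m_i-1)\le k+1 .$$
A piece of length $\lambda$ has integral at least $\lambda^2/2$. By the Cauchy–Schwarz inequality, the integral over the $i$th interval is therefore at least $\ell_i^2/m_i$. Using $\sqrt m\le2m-1$, we conclude that
$$1=\sum_i\ell_i\le\sqrt a\,\Bigl[(2m_1-1)+\sqrt2\sum_{i\ge2}(2m_i-1)\Bigr]\le\sqrt a\,(1+k\sqrt2).$$
This is (7). $\square$

Theorem 4 is also optimal, up to a constant factor.

*Theorem 6:* For all $M\ge3$ and $k\ge0$, every $k$-parameter bound, one-sided or two-sided, has loss factor at least $\frac1{28}(\log M)^{1/(k+1)}$.

*Proof:* Let $n=k+1$ and $\rho=(L/n)^{1/n}\ge L^{1/n}/2$. Every loss factor is at least 1, so we may assume that $\rho\ge2$. Put $s_0=0$ and $s_i=n\rho^i/L$ for $1\le i\le n$, so that $s_n=1$.

For $z$ on the boundary of the cube $[-1,1]^n$, define $\sigma_z$ as follows. On the interval $[(i-1)/n,\,i/n]$, it equals $s_{i-1}$ on an initial fraction $(1-z_i)/2$ and $s_i$ on the rest. By the Borsuk–Ulam theorem, $T$ confuses $P=P_{\sigma_z}$ and $P'=P_{\sigma_{-z}}$ for some $z$. We may assume that $z_i=1$ for some $i$. At $p=i/n$, Lemma 2 gives
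$$\Phi_P(p)\ge\rho^i-1/e,\qquad\Phi_{P'}(p)\le3\rho^{i-1}+1 .$$
Lemma 1 then yields a point at which $1+K\ge\rho^i/2$ and $1+B^+\le7\rho^{i-1}$. The ratio there is at least $\rho/14$. $\square$

Thus $\Theta(\log\log M)$ parameters are necessary and sufficient for a fixed, sufficiently large loss factor. A two-sided bound on a countably infinite alphabet restricts to a bound on every finite one. Hence, with finitely many continuous parameters, it has infinite gap and infinite loss factor.

## IV. Entropies as Parameters

The parameters in (1) and (2) are entropies, so it is natural to ask whether more entropies would do as well as the $S_u$. We consider two classes of one-sided bounds.

- *Class R:* $T$ consists of $k$ Rényi entropies of $X$, with orders in $(0,\infty]$. The Shannon entropy is included.
- *Class S:* $T_j(P)=\sum_xg_j(P(x))$ for $1\le j\le k$, with $g_j$ continuous on $[0,1]$.

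The orders and the functions $g_j$ may depend on $M$. Without loss of generality, $g_j(0)=0$.

We will match moments by duality, as is common in entropy estimation [11]. Because $B$ is arbitrary, the match must be exact, although each probability can only be used an integer number of times. The following variant of the Stromquist–Woodall theorem [12] deals with the fractional parts. The proof is their halving argument.

*Lemma 3:* Let $\gamma:[0,\theta]\to\mathbb R^n$ be continuous with $\gamma(0)=0$, and let $\lambda\in[0,1]$. There are at most $n+1$ nonoverlapping intervals $[a_i,b_i]\subset[0,\theta]$ such that
$$\sum_i\bigl(\gamma(b_i)-\gamma(a_i)\bigr)=\lambda\gamma(\theta).$$

*Proof:* The claim holds for $\lambda=0$ and $\lambda=1$. Suppose that it holds for $\lambda$. Join the corresponding pieces of $\gamma$, after translation, into a continuous path $\tilde\gamma$ on an interval $[0,\ell]$. For $z\in\mathbb R^{n+1}$ with $\sum|z_i|=\ell$, let $t_i=|z_1|+\dots+|z_i|$. The map
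$$z\mapsto\sum_i\operatorname{sgn}(z_i)\bigl(\tilde\gamma(t_i)-\tilde\gamma(t_{i-1})\bigr)$$
is continuous and odd, so it has a zero.

Thus $n$ cuts divide the given intervals into two families, each with total increment $\lambda\gamma(\theta)/2$. There are at most $2n+1$ pieces, so one family has at most $n$. That family proves the claim for $\lambda/2$, and its complement in $[0,\theta]$ proves it for $1-\lambda/2$. Hence the claim holds for all dyadic $\lambda$, and by compactness for all $\lambda$. $\square$

Let $J=[\frac13,\frac23]$. Let $\mathcal V\subset C(J)$ be spanned by the constant 1 and the functions $y\mapsto M^yg_j(M^{-y})$. With distances in the uniform norm, put
$$\varepsilon=\max_{\tau\in J}\operatorname{dist}\bigl((\tau-\cdot)^+,\mathcal V\bigr).$$

*Lemma 4:* There is an absolute constant $M_0$ with the following property. If $M\ge M_0$ and $1\le k\le L$, then there are $P$ and $P'$ with the same $k$ sums $\sum_xg_j(P(x))$ and the same largest probability, such that
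$$\|\Phi_P-\Phi_{P'}\|_\infty\ge\varepsilon L/4-1 .$$

*Proof:* Fix a maximizing $\tau$. By the Hahn–Banach and Carathéodory theorems, there are at most $k+3$ points $y_i\in J$ and weights $\nu_i$ such that
$$\sum|\nu_i|\le\tfrac14,\qquad\sum\nu_i(\tau-y_i)^+=\varepsilon/4,\qquad\sum\nu_iv(y_i)=0\quad(v\in\mathcal V).$$
Put $\theta_i=M^{-y_i}$, $n_i=\nu_i/\theta_i$, and $\gamma(\theta)=(\theta,g_1(\theta),\dots,g_k(\theta))$. Then $\sum n_i\gamma(\theta_i)=0$.

For each $i$, assign $|\lfloor n_i\rfloor|$ atoms of mass $\theta_i$ to $P$ if $n_i\ge0$, and to $P'$ otherwise. By Lemma 3, $(n_i-\lfloor n_i\rfloor)\gamma(\theta_i)$ is a sum of at most $k+2$ differences $\gamma(b)-\gamma(a)$ with $a,b\le\theta_i$. For each difference, assign an atom of mass $b$ to $P$ and one of mass $a$ to $P'$.

The two lists of atoms now have the same sum of $\gamma$, and hence the same total mass. Each has mass at most $\frac14+(k+3)^2M^{-1/3}$ and contains at most $M^{2/3}/4+(k+3)^2$ atoms. For large $M_0$, the mass is at most $1/2$ and there are fewer than $M$ atoms. Complete both lists with one atom carrying the remaining mass, which is then the largest, and with zeros.

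Let $t=L\tau$. An atom of mass $\theta\le M^{-1/3}$ contributes $\theta(t+\log\theta)^+\in[0,LM^{-1/3}]$ to $G(t)$. Therefore, for large $M_0$,
$$G_P(t)-G_{P'}(t)\ge L\sum\nu_i(\tau-y_i)^+-(k+3)^2LM^{-1/3}\ge\varepsilon L/4-1 .$$
Let $p\in[0,1]$ be a subgradient of $G_P$ at $t$. Then $\Phi_P(p)=pt-G_P(t)$, while $\Phi_{P'}(p)\ge pt-G_{P'}(t)$. The lemma follows. $\square$

We use three results from approximation theory. Below, $c$ and $C$ denote positive absolute constants.

- *Jackson:* A 1-Lipschitz function on $[0,1]$ is uniformly within $C/k$ of a polynomial of degree at most $k$, for $k\ge1$.
- *Kashin* [13], [9, Ch. VII]: For $k\ge2$, there is a $k$-dimensional subspace of $L_\infty[0,1]$ within distance $Ck^{-3/2}$ of every $f$ with $f'$ absolutely continuous and $\int|f''|\le1$.
- *Borwein and Erdélyi* [14]: If $f(y)=a_0+\sum_{j=1}^ka_je^{\lambda_jy}$ with real $a_j,\lambda_j$, and $a<y<b$, then
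$$|f'(y)|\le\frac{2k-1}{\min\{y-a,\,b-y\}}\,\max_{[a,b]}|f| .\tag{8}$$

*Theorem 7:* For all $M\ge2$ and $k\ge1$, the infimal gaps $\Gamma_{\rm R}$ and $\Gamma_{\rm S}$ in the two classes satisfy
$$\frac{cL}k-C\le\Gamma_{\rm R}\le\frac{CL}k+C,\qquad\frac{cL}{k^{3/2}}-C\le\Gamma_{\rm S}\le\frac{CL}{k^{3/2}}+C .$$

*Proof:* We start with the upper bounds. Suppose that $T(P)=T(P')$ implies $|G_P-G_{P'}|\le\beta L$ on $[0,L]$. By (4) and Theorem 2, the bound
$$B(p,T(P))=\inf\{K(P',p):T(P')=T(P)\}$$
then has gap at most $\beta L+2.2$.

In class R, take the orders $1+j/L$ for $1\le j\le k$. These entropies determine the first $k$ moments of $W=P(X)^{1/L}\in[0,1]$. For $\tau\in[0,1]$,
$$G_P(L\tau)=L\,E(\tau+\log W)^+ ,$$
and $w\mapsto(\tau+\log w)^+$ is $e$-Lipschitz on $[0,1]$. Jackson's theorem gives $\beta\le C/k$.

In class S, the case $k=1$ is trivial, since $K\le L$. For $k\ge2$, each function $(\tau-y)^+$ is a uniform limit of functions covered by Kashin's theorem. Averaging over windows of length $k^{-3/2}$ makes the approximating subspace consist of continuous functions, and adds at most $k^{-3/2}$ to the error. Let $v_1,\dots,v_k$ span it, and take
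$$g_j(\theta)=\theta\,v_j(y(\theta)),\qquad y(\theta)=\min\{1,-(\log\theta)/L\}.$$
Since $G_P(L\tau)=L\sum_xP(x)\bigl(\tau-y(P(x))\bigr)^+$, we obtain $\beta\le Ck^{-3/2}$.

We turn to the lower bounds. For suitable $c$ and $C$ they are trivial if $k>L$ or $M<M_0$. Otherwise, by Lemmas 1 and 4, it suffices to bound $\varepsilon$ from below. If $[\tau-\delta,\tau+\delta]\subset J$, the tent function
$$(\delta-|y-\tau|)^+=(\tau+\delta-y)^+-2(\tau-y)^++(\tau-\delta-y)^+$$
lies within $4\varepsilon$ of $\mathcal V$.

In class R, an entropy of finite order $\alpha\ne1$ is determined by the sum with $g(\theta)=\theta^\alpha$, which contributes $e^{(1-\alpha)Ly}$ to $\mathcal V$. Order 1 contributes $y=\lim_{\lambda\to0}(e^{\lambda y}-1)/\lambda$. Order $\infty$ is already matched in Lemma 4. Thus (8) holds throughout $\mathcal V$. Let $f\in\mathcal V$ be within $4\varepsilon$ of the tent with $\tau=1/2$ and $\delta=1/(100k)$. By (8),
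$$\delta-8\varepsilon\le f(\tau)-f(\tau+\delta)\le24k\delta\,(\delta+4\varepsilon).$$
This is impossible if $\varepsilon\le\delta/16$. Hence $\varepsilon\ge1/(1600k)$.

In class S, tile $J$ with $n=2(k+1)$ tents of half-width $\delta=1/(6n)$. Evaluate their approximants from $\mathcal V$ at the $n$ centers, and divide by $\delta$. The resulting $n\times n$ matrix has rank at most $n/2$, so its Frobenius distance from the identity is at least $\sqrt{n/2}$. Each of its entries is within $4\varepsilon/\delta$ of the corresponding entry of the identity. Therefore $4n\varepsilon/\delta\ge\sqrt{n/2}$, that is,
$$\varepsilon\ge\frac1{96(k+1)^{3/2}}.\qquad\square$$

The examples used in Lemma 1 have $Q=P$. The lower bound for class R therefore also covers two-sided bounds whose $k$ parameters are chosen among $q$ and the Rényi entropies of $X$ and $Y$ of positive order. The lower bound for class S covers sums $\sum_xg_j(P(x),Q(x))$ with continuous $g_j$.

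## V. Mutual Information and Error Probability

Let the hypothesis $X$ have prior $P$ on $\Omega$, and let $Z$ be an observation. Denote by $\epsilon_X=1-\max P$ and $\epsilon_{X|Z}$ the least error probabilities without and with $Z$. The inequality
$$I(X;Z)\ge d(\epsilon_{X|Z}\|\epsilon_X)\tag{9}$$
of [2, Theorem 9] uses one parameter of the prior. More generally, consider inequalities
$$I(X;Z)\ge B\bigl(1-\epsilon_{X|Z},\,T(P)\bigr)\tag{10}$$
with $T$ a continuous map into $\mathbb R^k$. Define the gap and the loss factor relative to the least $I(X;Z)$ compatible with $P$ and $\epsilon_{X|Z}$.

*Theorem 8:* The one-sided statements of Theorems 3–7 hold for inequalities of the form (10), with $p=1-\epsilon_{X|Z}$. In particular, the infimal gap is within 4 nats of $(\log M)/(1+k\sqrt2)^2$.

*Proof:* We check that, for $p\ge\max P$, the least $I(X;Z)$ with $\epsilon_{X|Z}=1-p$ is $K(P,p)$. It is at least $K(P,p)$, by data processing applied to the maximum a posteriori decision. Conversely, let $Y$ attain $K(P,p)$, so that $\epsilon_{X|Y}\le1-p\le\epsilon_X$. Erasing $Y$ independently with a suitable probability produces $Z$ with $\epsilon_{X|Z}=1-p$ and $I(X;Z)\le K(P,p)$.

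Hence every one-sided bound gives an inequality (10) whose gap and loss factor are no larger. The lower bounds carry over as well, because Lemma 1 uses only agreement probabilities $p'\ge\max\{\max P,\max P'\}$. $\square$

The first example of Section I shows that the gap of (9) is at least $L-2\log L-2$ for $M\ge3$. Replacing $\epsilon_X$ by the single parameter $S_{\sqrt2}$ reduces the gap to $(3-2\sqrt2)\log M+O(1)$, and no continuous parameter of the prior does better by more than a constant.
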